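# Optimal decreasing step sizes for the alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the alternating direction method of multipliers (ADMM) allows the step size to decrease. However, the known bound $O(1/N)$ for the squared residual after $N$ iterations is no better than for a fixed step size. We determine what a decrease can achieve. If the functional that is minimized first is Lipschitz continuous, quadratically decreasing step sizes give $O(N^{-3/2})$ without any other change to the iteration. No deterministic rule that never increases the step size has a better worst-case order, even if it is adaptive. For fixed step sizes, or without Lipschitz continuity, the order $1/N$ cannot be improved.

## 1. Introduction

The ADMM of Glowinski and Marroco [9] and Gabay and Mercier [8] is a standard method for convex problems
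$$\inf_{u\in X} I(u),\qquad I(u)=F(Bu)+G(u).$$
It minimizes the augmented Lagrangian
$$\mathcal L_\tau(u,p;\lambda)=F(p)+G(u)+(\lambda,Bu-p)+\frac\tau2\|Bu-p\|^2$$
first in $p$ and then in $u$, and afterwards updates $\lambda$. With step sizes $\tau_j$, its progress is monitored by the residual
$$R_j^2=\|\lambda^j-\lambda^{j-1}\|^2+\tau_j^2\|B(u^j-u^{j-1})\|^2 .$$

Kontogiorgis and Meyer [12] prove convergence for eventually non-increasing step sizes. He and Yuan [10] show that, for a fixed step size, the residual is monotone and $R_N^2=O(1/N)$. Bartels and Milicevic [3] extend this to non-increasing step sizes. Their Variable-ADMM starts from a large step size $\overline\tau$, reduces it towards a lower bound $\underline\tau$, and restarts if necessary. In their experiments a large $\overline\tau$ pays off. Their estimate
$$R_N^2\le\frac1N\big(\|\lambda^0-\lambda\|^2+\overline\tau^2\|B(u^0-u)\|^2\big),\tag{1.1}$$
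on the other hand, is best when the step size is never varied.

For fixed step sizes the order in (1.1) is sharp, see Davis and Yin [7]. Chen et al. [6] show that averaging the iterates does not improve it. Faster rates are known under strong convexity [18], and the order $N^{-2}$ can be reached by adding anchoring or momentum terms to the iteration [11, 13]. Acceleration by step sizes alone has been established for gradient descent [1], gradient descent-ascent [15] and the extragradient method [17]. Convergence of the ADMM under adaptive rules is studied in [14]. We know of no earlier result in which decreasing step sizes improve the order in (1.1).

We ask how small the residual can be made by non-increasing step sizes in $[\underline\tau,\overline\tau]$. Let $F$ have Lipschitz constant $L$, as in total variation denoising or $\ell^1$-regularization, and let $\|\lambda^0\|\le L$ and $\|B(u^0-u)\|\le D$. For $L\le\underline\tau D\le\sqrt N L$ we show that the best worst-case value of $R_N^2$ is, up to absolute constants,
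$$\Theta=\frac{\underline\tau}{\overline\tau}\,\frac{L^2}{N}+\frac{\underline\tau LD}{N^{3/2}} .\tag{1.2}$$
In contrast to (1.1), this quantity decreases with $\overline\tau$. More precisely, we prove the following.

1. Quadratically decreasing step sizes attain (1.2). The order $N^{-3/2}$ needs no knowledge of $L$ or $D$.
2. A geometric decrease with a factor close to one attains this order up to a logarithm, from any sufficiently large initial step size.
3. No deterministic adaptive rule with non-increasing step sizes improves on (1.2).
4. Nothing is gained if the step size changes only between long blocks of equal length, or if $F$ is not Lipschitz continuous.

The gain is not an effect of scaling, since all our schedules end at $\tau_N=\underline\tau$. The following picture motivates the proofs but is not used in them. Slow convergence is caused by oscillations between $Bu^j$ and $\lambda^j$. Lipschitz continuity limits their amplitude in $\lambda^j$, so that $R_j^2\lesssim L^2/N$ can be reached even for $\tau\sim\sqrt N L/D$. If $\tau$ is then lowered slowly, $R_j^2/\tau_j$ behaves like the adiabatic invariant of an oscillator [2], and $R_j^2$ falls in proportion to $\tau_j$.

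Section 2 fixes the setting. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 summarizes the consequences for step size rules.

## 2. Preliminaries

### 2.1. Notation and minimization problem

Let $X,Y$ be real Hilbert spaces, and let $B:X\to Y$ be bounded and linear with adjoint $B'$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $Y$. The letter $c$ denotes absolute constants.

**Assumption 2.1.** The functional $F:Y\to\mathbb R$ is convex and has Lipschitz constant $L>0$. The functional $G:X\to\mathbb R\cup\{+\infty\}$ is convex, proper and lower-semicontinuous. There is a saddle point $(u,p;\lambda)$, that is,
$$p=Bu,\qquad\lambda\in\partial F(p),\qquad-B'\lambda\in\partial G(u).$$
The minimizers in Algorithm 2.2 exist, and the initial values satisfy $\|\lambda^0\|\le L$ and $\|B(u^0-u)\|\le D$.

The discrete ROF problem of [3] is of this type. With the $L^2$ inner product, $F(q)=\int_\Omega|q|\,dx$ has $L=|\Omega|^{1/2}$ on every mesh.

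### 2.2. Algorithm and residuals

**Algorithm 2.2 (ADMM with variable step sizes).** For $j=1,2,\dots$ choose $\tau_j>0$ and do the following.

1. Compute a minimizer $p^j$ of $\mathcal L_{\tau_j}(u^{j-1},\cdot\,;\lambda^{j-1})$.
2. Compute a minimizer $u^j$ of $\mathcal L_{\tau_j}(\cdot\,,p^j;\lambda^{j-1})$.
3. Set $\lambda^j=\lambda^{j-1}+\tau_j(Bu^j-p^j)$.

We abbreviate
$$e^j=B(u^j-u),\quad r^j=Bu^j-p^j,\quad s^j=\tau_j(e^j-e^{j-1}),\quad w^j=\tau_jr^j-s^j,\quad\mu^j=\lambda^j-s^j.$$
Then $R_j^2=\tau_j^2\|r^j\|^2+\|s^j\|^2$ and
$$\mu^j=\lambda^{j-1}+w^j\quad(j\ge1),\qquad\mu^j-\mu^{j-1}=w^j+s^{j-1}\quad(j\ge2).\tag{2.1}$$
The optimality conditions of the two minimization steps are
$$\mu^j\in\partial F(p^j),\qquad-B'\lambda^j\in\partial G(u^j).\tag{2.2}$$
Thus $r^j$ and $s^j$ are the defects of $(u^j,p^j;\lambda^j)$ in the saddle-point conditions.

Lipschitz continuity gives $\|\mu^j\|\le L$ and $\|\lambda\|\le L$. For $j\ge2$, monotonicity of $\partial G$ gives $(r^j,s^j)\le0$. Hence
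$$\|w^j\|\le\sqrt2R_j\quad(j\ge1),\qquad R_j\le\|w^j\|\quad(j\ge2).\tag{2.3}$$

## 3. Decreasing step sizes

Assumption 2.1 is in force throughout this section.

### 3.1. Comparison of iterates

Besides the residual we follow the Lagrangian values
$$K_j=F(p^j)+G(u^j)+(\mu^j,r^j)-I(u).$$

**Lemma 3.1 (Comparison).** For $i,j\ge1$ we have
$$K_j-K_i\le-(s^j,e^j-e^i)+(r^i,\mu^j-\mu^i)\tag{3.1}$$
and
$$-2L\|r^j\|\le(r^j,\mu^j-\lambda)\le K_j\le-(s^j,e^j).\tag{3.2}$$

*Proof.* By (2.2) and $\lambda^j=\mu^j+s^j$,
$$\begin{aligned}F(p^j)+G(u^j)-F(p^i)-G(u^i)&\le(\mu^j,p^j-p^i)-(\lambda^j,e^j-e^i)\\&=-(s^j,e^j-e^i)-(\mu^j,r^j-r^i).\end{aligned}$$
Adding $(\mu^j,r^j)-(\mu^i,r^i)$ gives (3.1). The same computation applies if either iterate is replaced by the saddle point, for which $e=r=s=0$, $\mu=\lambda$ and $K=0$. This gives (3.2). ∎

The next bound involves only the current step size.

**Lemma 3.2 (Distance).** We have $R_1\le2\tau_1D+4L$. If $\tau_{j-1}/2\le\tau_j\le\tau_{j-1}$ for $2\le j\le n$, then
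$$\|e^n\|\le D+4L/\tau_n.$$

*Proof.* By (3.2), $\tau_j(r^j,\lambda^j-s^j-\lambda)+\tau_j(s^j,e^j)\le0$. Since $\tau_jr^j=\lambda^j-\lambda^{j-1}$, this is the familiar inequality
$$\|\lambda^j-\lambda\|^2+\tau_j^2\|e^j\|^2+\|w^j\|^2\le\|\lambda^{j-1}-\lambda\|^2+\tau_j^2\|e^{j-1}\|^2.\tag{3.3}$$
For $j=1$, the triangle inequality then gives the bound on $R_1$.

Set $d_j=\|e^j\|^2+\tau_j^{-2}\|\lambda^j-\lambda\|^2$, so that $d_1\le D^2+4L^2\tau_1^{-2}$. Let $j\ge2$ and $q=\tau_j/\tau_{j-1}\in[1/2,1]$. By (2.1) we have $\|\lambda^{j-1}-\lambda\|\le2L+\|w^j\|$. Therefore (3.3) and Young's inequality yield
$$\begin{aligned}d_j-d_{j-1}&\le\tau_j^{-2}\big[(1-q^2)(2L+\|w^j\|)^2-\|w^j\|^2\big]\\&\le4L^2q^{-2}(1-q^2)\tau_j^{-2}\le16L^2(\tau_j^{-2}-\tau_{j-1}^{-2}).\end{aligned}$$
Summation gives $d_n\le D^2+16L^2\tau_n^{-2}$. ∎

### 3.2. Weighted monotonicity

Monotonicity of the residual, [10] and [3, Prop. 3.11], follows by adding the subgradient inequalities of two consecutive iterates. We add them with different weights, a device familiar from performance estimation, cf. [18].

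**Proposition 3.3 (Weighted monotonicity).** For $j\ge2$ and every $\omega>0$,
$$2(1-\omega)(K_j-K_{j-1})+\omega\tau_j\|r^j\|^2+\frac{2-\omega}{\tau_j}\|s^j\|^2\le\frac{\tau_j}\omega\|r^{j-1}\|^2+\frac\omega{\tau_j}\|s^{j-1}\|^2.\tag{3.4}$$
If $\tau_j\le\tau_{j-1}$, then $R_j\le R_{j-1}$, and $\varrho_j=(R_{j-1}^2-R_j^2)^{1/2}$ satisfies
$$(\tau_{j-1}-\tau_j)\|r^{j-1}\|\le\varrho_j,\qquad\|w^j-w^{j-1}\|\le2\varrho_j.\tag{3.5}$$

*Proof.* Write $a=\tau_jr^j$, $b=s^j$, $a'=\tau_jr^{j-1}$, $b'=s^{j-1}$, $w=a-b$ and $\Delta=\tau_j(K_j-K_{j-1})$. We use (3.1) for the indices $j,j-1$ in both orders, together with (2.1), and obtain
$$\Delta\le-\|b\|^2+(a',w+b'),\qquad-\Delta\le-(a+b',w).\tag{3.6}$$
Multiplying these inequalities by $2$ and $2\omega$ and adding gives
$$2(1-\omega)\Delta\le-2\|b\|^2-2\omega(a,w)+2(a'-\omega b',w)+2(a',b').$$
We insert the identities
$$2(a'-\omega b',w)+2(a',b')=\tfrac1\omega\|a'\|^2+\omega\|b'\|^2+\omega\|w\|^2-\tfrac1\omega\|a'-\omega(b'+w)\|^2$$
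and $\|w\|^2-2(a,w)=\|b\|^2-\|a\|^2$. The result is
$$2(1-\omega)\Delta+\omega\|a\|^2+(2-\omega)\|b\|^2+\tfrac1\omega\|a'-\omega(b'+w)\|^2\le\tfrac1\omega\|a'\|^2+\omega\|b'\|^2,$$
which implies (3.4). For $\omega=1$ it reads
$$(\tau_{j-1}^2-\tau_j^2)\|r^{j-1}\|^2+\|w^{j-1}-w^j-(\tau_{j-1}-\tau_j)r^{j-1}\|^2\le R_{j-1}^2-R_j^2 .$$
If $\tau_j\le\tau_{j-1}$, then $(\tau_{j-1}-\tau_j)^2\le\tau_{j-1}^2-\tau_j^2$, and (3.5) follows. ∎

### 3.3. The residual for large step sizes

Estimate (1.1) gives $R_n\le c(\tau_1D+L)/\sqrt n$. We show that the term containing $D$ decays like $1/n$, as the residual of the proximal point method for a convex function does [5]. This is what makes large step sizes affordable.

**Lemma 3.4.** If $\tau_{j-1}/2\le\tau_j\le\tau_{j-1}$ for $2\le j\le n$, then for $1\le k<n$
$$(n-k)R_n^2\le R_k\big(\tau_kD+20L\sqrt{n-k}\big).$$

*Proof.* Define
$$E_j=\tau_jK_j+\|s^j\|^2-2(w^j,\mu^j).$$
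Fix $2\le j\le n$ and let $\nu=\mu^j-\mu^{j-1}$, so that $\|\nu\|\le2L$. The first inequality in (3.6), the bound $K_{j-1}\ge-2L\|r^{j-1}\|$ and (3.5) give
$$\begin{aligned}\tau_jK_j-\tau_{j-1}K_{j-1}+\|s^j\|^2&\le\tau_j(r^{j-1},\nu)-(\tau_{j-1}-\tau_j)K_{j-1}\\&\le\tau_{j-1}(r^{j-1},\nu)+4L\varrho_j.\end{aligned}$$
Since $\tau_{j-1}r^{j-1}=w^{j-1}+s^{j-1}$ and $\nu=w^j+s^{j-1}$,
$$\tau_{j-1}(r^{j-1},\nu)=\|s^{j-1}\|^2-\|w^j\|^2+(w^j+w^{j-1},\nu).$$
The discrete product rule shows that
$$(w^j+w^{j-1},\nu)=2(w^j,\mu^j)-2(w^{j-1},\mu^{j-1})-(w^j-w^{j-1},\mu^j+\mu^{j-1}).$$
By (3.5), the last term is at most $4L\varrho_j$ in absolute value. With (2.3) we arrive at
$$E_j-E_{j-1}\le-R_j^2+8L\varrho_j.$$
We sum over $k<j\le n$. Since $R_j\ge R_n$ and $\sum\varrho_j^2\le R_k^2$,
$$(n-k)R_n^2\le E_k-E_n+8L\sqrt{n-k}\,R_k.$$
By (3.2) and (2.3) we have $E_n\ge-5LR_n\ge-5LR_k$. Using also $s^k=\tau_k(e^k-e^{k-1})$ and Lemma 3.2, we find
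$$E_k\le-\tau_k(s^k,e^{k-1})+3LR_k\le R_k(\tau_kD+7L).$$
The assertion follows because $12\le12\sqrt{n-k}$. ∎

**Proposition 3.5 (Slowly decreasing step sizes).** Let $M\ge2$, and suppose that $(1-1/M)\tau_{j-1}\le\tau_j\le\tau_{j-1}$ for $2\le j\le n$. With $M_n=\min\{n,M\}$ we have
$$R_n\le c\Big(\frac{\tau_nD}{M_n}+\frac L{\sqrt{M_n}}\Big).$$

*Proof.* Let $\beta_n=\tau_nD/M_n+20L/\sqrt{M_n}$. We show $R_n\le32\beta_n$ by induction. The case $n=1$ is contained in Lemma 3.2.

For $n\ge2$ set $\ell=\lfloor M_n/2\rfloor\ge M_n/4$ and $k=n-\ell$. Then $M_k\ge M_n/2$, and Bernoulli's inequality gives $\tau_n\ge(1-\ell/M)\tau_k\ge\tau_k/2$. Hence $\beta_k\le4\beta_n$. Lemma 3.4 and the induction hypothesis yield
$$R_n^2\le8\beta_nR_k\le8\beta_n\cdot32\beta_k\le(32\beta_n)^2.\qquad∎$$

### 3.4. Quadratic decrease

For quadratically decreasing step sizes the weights in (3.4) can be chosen so that the inequality telescopes. The resulting energy resembles the one used by Su, Boyd and Candès [16] for Nesterov's method, although no momentum term is present here.

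**Theorem 3.6 (Quadratic decrease).** Let $N\ge4$, $1\le m\le N$, $\underline\tau>0$, and
$$\tau_j=\underline\tau\,\frac{(m+N-j)(m+N-j+1)}{m(m+1)},\qquad j=1,\dots,N.\tag{3.7}$$
Then $\tau_N=\underline\tau$, $\tau_1\le4\underline\tau N^2/m^2$, and
$$R_N^2\le c\Big(\frac{L^2m^2}{N^3}+\frac{L^2+\underline\tau^2D^2}{m^2}\Big).$$
In particular, the choice $m=N^{3/4}$ gives $R_N^2\le c(L^2+\underline\tau^2D^2)N^{-3/2}$.

*Proof.* Write $\tau_j=\kappa\sigma_j(\sigma_j+1)$ with $\sigma_j=m+N-j$ and $\kappa=\underline\tau/(m(m+1))$. Then $\tau_1\le\underline\tau(\sigma_1/m)^2\le4\underline\tau N^2/m^2$.

*Step 1: a monotone energy.* Define
$$W_j=\kappa\sigma_j^2\|r^j\|^2+\frac{\|s^j\|^2}{\kappa\sigma_j^2}+\frac2{\sigma_j}K_j+\kappa\|e^j\|^2.$$
For $j\ge2$ we use (3.4) with $\omega=\sigma_j/(\sigma_j+1)$. Since $\sigma_{j-1}=\sigma_j+1$, the coefficients are
$$\omega\tau_j=\kappa\sigma_j^2,\qquad\frac{\tau_j}\omega=\kappa\sigma_{j-1}^2,\qquad\frac{2-\omega}{\tau_j}=\frac1{\kappa\sigma_j^2}-\frac\kappa{\tau_j^2},$$
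$$2(1-\omega)=\frac2{\sigma_{j-1}}=\frac2{\sigma_j}-\frac{2\kappa}{\tau_j}.$$
Therefore
$$W_j-W_{j-1}\le\kappa\Big(\frac{2K_j}{\tau_j}+\|e^j-e^{j-1}\|^2+\|e^j\|^2-\|e^{j-1}\|^2\Big)=\frac{2\kappa}{\tau_j}\big(K_j+(s^j,e^j)\big).$$
By (3.2) the right-hand side is nonpositive.

*Step 2: the first half of the iteration.* Let $n=\lceil N/2\rceil$. For $2\le j\le n$ we have $\sigma_j\ge N/2$. Hence $\tau_j/\tau_{j-1}=\sigma_j/(\sigma_j+2)\ge1-1/M$ with $M=N/4+1\ge2$. Proposition 3.5 and Lemma 3.2 give
$$R_n^2\le c\Big(\frac{\underline\tau^2D^2N^2}{m^4}+\frac{L^2}N\Big),\qquad\underline\tau\|e^n\|\le\underline\tau D+4L.\tag{3.8}$$

*Step 3: the second half.* By (3.2) and Young's inequality,
$$\frac{2K_n}{\sigma_n}\le\frac{\|s^n\|^2}{\kappa\sigma_n^2}+\kappa\|e^n\|^2.$$
Let $t=\kappa m^2\in[\underline\tau/2,\underline\tau]$. Since $\kappa\sigma_n^2\le\tau_n$, we obtain
$$tW_n\le\frac{2m^2}{\sigma_n^2}R_n^2+2\kappa^2m^2\|e^n\|^2\le\frac{8m^2}{N^2}R_n^2+\frac{2\underline\tau^2}{m^2}\|e^n\|^2.$$
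At the final index, $\sigma_N=m$ and the lower bound in (3.2) give
$$tW_N\ge t^2\|r^N\|^2+\|s^N\|^2-\frac{4L}m\,t\|r^N\|\ge\frac18R_N^2-\frac{8L^2}{m^2}.$$
The assertion follows from $W_N\le W_n$ and (3.8). ∎

**Corollary 3.7 (Prescribed bounds).** Let $N\ge4$, $0<\underline\tau\le\overline\tau\le\infty$ and $L\le\underline\tau D\le\sqrt NL$. There are step sizes $\overline\tau\ge\tau_1\ge\dots\ge\tau_N=\underline\tau$, depending only on these parameters, for which $R_N^2\le c\,\Theta$ with $\Theta$ from (1.2).

*Proof.* If $\overline\tau\ge4\underline\tau$, apply Theorem 3.6 with
$$m^2=\max\big\{(\underline\tau D/L)N^{3/2},\ 4N^2\underline\tau/\overline\tau\big\}\in[1,N^2].$$
Otherwise take $\tau_j=\underline\tau$. Proposition 3.5 with $M=N$ then gives $R_N^2\le cL^2/N\le c\,\Theta$. ∎

### 3.5. Geometric decrease and restarts

The Variable-ADMM reduces the step size by a fixed factor $\delta$. This mechanism is nearly optimal if it is applied in every iteration with $\delta$ close to one.

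**Theorem 3.8 (Geometric decrease).** Let $m\ge4$ and $\delta=(1+1/m)^{-2}$. Suppose that $\tau_j=\delta\tau_{j-1}$ for $2\le j\le N$, with $\tau_N=\underline\tau$ and $\tau_1\ge m\underline\tau$. Then
$$R_N^2\le c(L^2+\underline\tau^2D^2)\,m^{-3/2}.$$

*Proof.* Let $\varepsilon=1/m$ and
$$Z_j=\tau_j\|r^j\|^2+\frac{1+2\varepsilon}{\tau_j}\|s^j\|^2+2\varepsilon K_j+\frac{8\varepsilon^2L^2}{\underline\tau}.$$
By (3.2) and Young's inequality,
$$Z_j\ge\frac{\tau_j}2\|r^j\|^2+\frac{\|s^j\|^2}{\tau_j}\ge\frac{R_j^2}{2\tau_j}.$$
We take $\omega=1/(1+\varepsilon)$ in (3.4) and divide by $\omega$. This gives
$$Z_j\le Z_{j-1}+\varepsilon^2\|s^{j-1}\|^2/\tau_{j-1}\le(1+\varepsilon^2)Z_{j-1}.$$

Let $x=\log m/(4\log(1+\varepsilon))$ and $n=N-\lceil x\rceil$. The condition on $\tau_1$ means $N-1\ge2x$, so $n\ge x\ge m/3$. Moreover, $N-n\le m^2$ and $\sqrt m\le\tau_n/\underline\tau\le2\sqrt m$. Proposition 3.5 with $M=m/2$ and Lemma 3.2 yield
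$$R_n\le c(L+\underline\tau D)m^{-1/2},\qquad\underline\tau K_n\le R_n(\underline\tau D+4L).$$
Hence $\underline\tau Z_n\le c(L+\underline\tau D)^2m^{-3/2}$. Finally,
$$R_N^2\le2\underline\tau Z_N\le2(1+m^{-2})^{m^2}\underline\tau Z_n\le6\underline\tau Z_n.\qquad∎$$

Here $N\le1+m\log(\tau_1/\underline\tau)$. An unnecessarily large initial step size thus costs only a logarithmic factor in the number of iterations.

Restarts from the initial values remove the need to fix $N$ in advance.

**Algorithm 3.9 (Restarted quadratic decrease).** Choose $(u^0,\lambda^0)$, $\underline\tau>0$ and $\varepsilon_{stop}>0$, and set $N=4$.

1. Starting from $(u^0,\lambda^0)$, carry out $N$ iterations with the step sizes (3.7) and $m=N^{3/4}$.
2. Stop if $R_N\le\varepsilon_{stop}$. Otherwise double $N$ and return to step 1.

By Theorem 3.6 and summation of a geometric series, this algorithm terminates after at most
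$$c\Big(1+\frac{L+\underline\tau D}{\varepsilon_{stop}}\Big)^{4/3}$$
iterations, including the discarded ones. With a fixed step size the worst-case exponent is $2$, by (1.1) and Proposition 4.3.

## 4. Lower bounds

To compare different final step sizes we use
$$\widehat R_j^2=\underline\tau^2\|r^j\|^2+\|s^j\|^2.$$
We have $\widehat R_j\le R_j$ if $\tau_j\ge\underline\tau$, with equality if $\tau_j=\underline\tau$.

### 4.1. A model problem

Douglas–Rachford splitting for two lines is a damped rotation [4], a fact that underlies the examples in [6, 7]. We use a Lipschitz version in which the rotation can be delayed.

Let $\theta\in(0,\pi/2)$, $S=\sin\theta$, $C=\cos\theta$ and $a\ge0$. We take $X=\mathbb R$, $Y=\mathbb R^2$ and
$$Bu=u\,(C,S),\qquad G=0,\qquad F(p)=|p_2+Sa|-Sa.$$
The functional $F$ has Lipschitz constant $1$, and there is a saddle point with $u=-a$ and $\lambda=0$. We start from $u^0=0$ and $\lambda^0=y_0C(-S,C)$ with $|y_0|\le1$. We write $v_j=u^j+a$ and denote by $\Pi$ the projection onto $[-1,1]$.

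**Lemma 4.1 (Drift and rotation).** The iterates satisfy $\lambda^j=y_jC(-S,C)$ and $\|s^j\|=S|y_j|$, where
$$y_j=\Pi(C^2y_{j-1}+\tau_jSv_{j-1}),\qquad v_j=v_{j-1}-Sy_j/\tau_j.\tag{4.1}$$

(i) *Drift.* If $y_{j-1}=1$ and $v_{j-1}\ge S/\tau_j$, then $y_j=1$, $u^j=u^{j-1}-S/\tau_j$, $p^j=Bu^j$ and $F(p^j)=p_2^j$.

(ii) *Rotation.* If $C^2y_{j-1}^2+\tau_j^2v_{j-1}^2\le1$, then
$$\begin{pmatrix}Cy_j\\\tau_jv_j\end{pmatrix}=C\begin{pmatrix}C&S\\-S&C\end{pmatrix}\begin{pmatrix}Cy_{j-1}\\\tau_jv_{j-1}\end{pmatrix},\qquad|y_j-y_{j-1}|\le2S,\qquad\|r^j\|\ge S|v_j|.$$
If $\tau_{j+1}\le\tau_j$, the next step is again a rotation.

*Proof.* We argue by induction. The condition $\mu^j\in\partial F(p^j)$ means that $\mu^j=(0,y_j)$ with $y_j\in\operatorname{Sign}(p_2^j+Sa)$. The second component of $\mu^j=\lambda^{j-1}+\tau_j(Bu^{j-1}-p^j)$ reads
$$y_j+\tau_j(p_2^j+Sa)=C^2y_{j-1}+\tau_jSv_{j-1},$$
which gives the first formula in (4.1). The condition $B'\lambda^j=0$ with $\lambda^j=\mu^j+s^j$ gives $s^j=-Sy_j(C,S)$, and hence the remaining formulas.

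In case (i) the argument of $\Pi$ is at least $1$. Thus $y_j=1$, $\lambda^j=\lambda^{j-1}$, $r^j=0$ and $v_j\ge0$.

In case (ii) the argument of $\Pi$ lies in $[-1,1]$ by the Cauchy–Schwarz inequality. Then (4.1) is linear and has the stated form, and $|y_j-y_{j-1}|\le S^2+S\le2S$. Moreover $p_2^j=-Sa$, so the second component of $r^j$ equals $Sv_j$. The last claim holds because the displayed map is a contraction. ∎

In a rotation step the linear map $(y_{j-1},v_{j-1})\mapsto(y_j,v_j)$ has determinant $C^2$ for every value of $\tau_j$. We exploit this by running two copies of the problem side by side.

### 4.2. Optimality among non-increasing step sizes

A *rule* determines $\tau_j$ deterministically from the previous iterates and the values of $F$ and $G$ at them. It may also use $N$, $L$, $D$, $\underline\tau$, $\overline\tau$ and $B$. Prescribed sequences are rules, and so is the adjustment of the Variable-ADMM up to its first restart.

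**Theorem 4.2 (Optimality).** Let the parameters be as in Corollary 3.7. For every rule that produces step sizes $\overline\tau\ge\tau_1\ge\tau_2\ge\dots>0$, there is a problem with $X=\mathbb R^2$ and $Y=\mathbb R^4$ that satisfies Assumption 2.1 and for which
$$\widehat R_N^2\ge\Theta/128.$$

*Proof.* Replacing $F$ by $\alpha\beta F(\cdot/\alpha)$ multiplies primal quantities by $\alpha$, multipliers and residuals by $\beta$, and step sizes by $\beta/\alpha$. We may therefore assume $\underline\tau=1$, $L=2$ and $D=2\rho$ with $1\le\rho\le\sqrt N$. Set
$$S=N^{-1/2},\qquad\tau_*=\min\{\overline\tau,\sqrt N/\rho\}\ge1,\qquad\xi=\frac1{4\tau_*}.$$
Since $\Theta\le8/(N\tau_*)$, it suffices to show $\widehat R_N^2\ge1/(16N\tau_*)$.

*Step 1: choice of the problem.* We take the direct sum of two model problems with parameters $a$ and $a'=a+\xi$, and with $y_0=y_0'=1$. Primes refer to the second copy. While both copies drift, the information available to the rule does not depend on $a$.

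Consider the step sizes that the rule produces when it is given $N$ such drift steps. Let $k_0\in\{0,\dots,N\}$ be the number of those that exceed $\tau_*$, and put
$$a=S\sum_{j\le k_0}\frac1{\tau_j}.$$
If $k_0>0$, then $\tau_*=\sqrt N/\rho$, so in every case $a\le\rho$. Thus $a^2+a'^2\le D^2$. The Lipschitz constant and $\|\lambda^0\|$ are at most $\sqrt2$, so Assumption 2.1 holds.

For this problem both copies do drift during the first $k_0$ steps. Hence the rule chooses the same $\tau_1,\dots,\tau_{k_0}$, and $\tau_j\le\tau_*$ for $k_0<j\le N$. Moreover,
$$(y_{k_0},v_{k_0})=(1,0),\qquad(y'_{k_0},v'_{k_0})=(1,\xi).$$
By Lemma 4.1, all later steps of the first copy are rotations.

*Step 2: the second copy starts to rotate.* Let $k\in\{k_0,\dots,N\}$ be maximal with $S\sum_{k_0<j\le k}\tau_j^{-1}\le\xi$. The second copy drifts up to step $k$. If $k=N$, then $\widehat R_N^2\ge S^2=1/N$ and we are done. Otherwise $0\le v_k'<S/\tau_{k+1}$, so all later steps of the second copy are rotations as well.

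Since $\tau_j\le\tau_*$ for $j>k_0$, we have $k-k_0\le\xi\tau_*/S=1/(4S)$. Therefore $y_j\ge1-2S(k-k_0)\ge1/2$ for $k_0\le j\le k$. The determinant $A_j=y_jv_j'-y_j'v_j$ satisfies
$$A_k=y_k\Big(\xi-S\sum_{k_0<j\le k}\frac1{\tau_j}\Big)+S\sum_{k_0<j\le k}\frac{y_j}{\tau_j}\ge\frac\xi2.$$

*Step 3: the determinant persists.* For $j>k$ the same linear map, of determinant $C^2$, acts on both copies. Since $C^{2N}=(1-1/N)^N\ge1/4$, we get $A_N\ge\xi/8$. By Lemma 4.1,
$$\widehat R_N^2\ge S^2\big(y_N^2+v_N^2+y_N'^2+v_N'^2\big)\ge2S^2A_N\ge\frac1{16N\tau_*}.\qquad∎$$

Corollary 3.7 and Theorem 4.2 together establish (1.2).

### 4.3. Failure of other strategies

**Proposition 4.3 (Rare updates).** Let $n$ divide $N$ and $n\ge\pi\sqrt N$. There is a problem satisfying Assumption 2.1 with $L=1$ and $D=0$ such that
$$\widehat R_N^2\ge\frac1{25N}$$
for all step sizes that are constant on each of the consecutive blocks of $n$ iterations. For $n=N\ge10$ this covers every fixed step size.

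*Proof.* Let $\theta$ be the largest multiple of $\pi/n$ not exceeding $N^{-1/2}$, so that $\theta\ge N^{-1/2}/2$. Take the model problem with $a=0$ and $y_0=1$. A block that starts at $(y,v)=(y,0)$ consists of rotations and ends at $(\pm C^ny,0)$, whatever its step size. Hence $\|s^N\|=SC^N$. It remains to use $S\ge5\theta/6$ and $C^N\ge(1-1/(2N))^N\ge1/2$. ∎

**Proposition 4.4 (No Lipschitz continuity).** Let $N\ge2$ and $\underline\tau=1$. There is a problem in which $F$ is the indicator functional of an affine subspace, $\|B(u^0-u)\|\le1$ and $\|\lambda^0-\lambda\|\le1$, such that $\widehat R_N^2\ge1/(2N)$ for all positive step sizes, monotone or not.

*Proof.* In the model problem let $S=N^{-1/2}$, and replace $F$ by the indicator functional of $\{p_2=-Sa\}$. Then (4.1) holds without $\Pi$, and $\|r^j\|\ge S|v_j|$ in every step. Two copies with $(y_0,a)=(1,0)$ and $(y_0',a')=(0,1)$ have $A_0=1$. As in Step 3 above, $\widehat R_N^2\ge2S^2C^{2N}\ge1/(2N)$. ∎

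## 5. Conclusion

The results have the following consequences for step size rules.

- For Lipschitz continuous $F$, decreasing the step size improves the worst-case order of the squared residual from $N^{-1}$ to $N^{-3/2}$. Among non-increasing step sizes this is optimal, and adaptivity does not help.
- A large initial step size is necessary. By (1.2), the gain is proportional to $\overline\tau/\underline\tau$ until $\overline\tau$ is of order $\sqrt NL/D$.
- A single infinite non-increasing sequence has a fixed $\tau_1$ and therefore cannot improve the worst-case order $1/N$. Restarts with larger initial step sizes, as in Algorithm 3.9, overcome this.
- The way the step size is reduced matters. A slow geometric decrease is optimal up to a logarithm, whereas a few reductions at equidistant times gain nothing.

These are worst-case statements. The upper bounds concern the schedules of Section 3 and do not apply to the contraction test of the Variable-ADMM, nor to the obstacle problem of [3], where $F$ is an indicator functional.
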